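# Learning Underdamped Langevin Dynamics from Fixed-Step Observations

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the recovery of an underdamped Langevin equation
$$
dX_t=V_t\,dt,\qquad dV_t=\big(F(X_t)-\Gamma(X_t)V_t\big)\,dt+\sigma(X_t)\,dW_t
$$
in a $d$-dimensional periodic medium, from states recorded at a fixed time step $\Delta$. The step may be arbitrarily large, and the force need not be a gradient. We first show that there is no aliasing: if the friction is dissipative, the transition kernel at any one step determines the force, friction and diffusion fields. We then determine the sample complexity when the force is $s$-smooth and the friction and diffusion matrices are unknown constants. From one trajectory of $n$ steps, the minimax $L^2$ error is of order
$$
n^{-s/(2s+d+5/3)},
$$
with no logarithmic factor, for every integer $s\ge d+2$. This is faster than the rate available from $n$ independent equilibrium samples. It is attained by convex least squares on the Kolmogorov equation, with each spatial frequency tested against velocities almost orthogonal to it.

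## 1 Introduction

Second-order stochastic dynamics describe systems with inertia, such as molecules, migrating cells and mechanical devices. Learning them from recorded motion is a basic step in simulation and in model-based control. The usual methods estimate accelerations by finite differences, which requires a sampling step much shorter than the time scales of the system. Often the step is instead dictated by a sensor or a storage budget. Additional data then lengthen the record without refining it.

We study this regime for the equation
$$
dX_t=V_t\,dt,\qquad dV_t=\big(F(X_t)-\Gamma(X_t)V_t\big)\,dt+\sigma(X_t)\,dW_t. \tag{1}
$$
Here $X_t,V_t\in\mathbb R^d$ are position and velocity, and $W$ is a standard Brownian motion. The unknowns are the force $F$, the friction matrix $\Gamma$, and the diffusion matrix $a=\sigma\sigma^\top$. Noise enters only through the velocity, so the diffusion is degenerate.

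Two questions arise. Can different equations generate the same sampled process? If they cannot, how many observations are needed to learn the force?

**Contributions.** We prove that the transition kernel at one step determines $F(\cdot)$, $\Gamma(\cdot)$ and $a(\cdot)$, for every step and in every dimension (Theorem 4). Besides periodicity and smoothness, the only hypothesis is a spectral condition on the mean friction. Every dissipative system satisfies it, and it cannot be dropped.

For unknown constant $\Gamma$ and $a$, we construct an estimator with error of order $n^{-s/(2s+d+5/3)}$ (Theorem 5) and prove a matching lower bound (Theorem 6). The problem is therefore ill-posed of fractional degree $5/6$. The learned equation reproduces continuous-time paths at the same rate, so the fixed step leaves no discretization bias (Corollary 7).

To our knowledge, these are the first nonparametric identification theorem at an arbitrary step, and the first fixed-step minimax rate, for nonequilibrium dynamics of the form (1).

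### 1.1 Related Work

**Aliasing.** Distinct linear SDEs can have the same sampled law (Phillips, 1973; Hansen and Sargent, 1983). For nonlinear deterministic systems, Zeng et al. (2022) obtain identification above a critical sampling frequency. In continuous-time reinforcement learning, aliasing motivates surrogate models whose bias vanishes as the step tends to zero (Zhu et al., 2025; Yao et al., 2026). Our results need no bound on the step.

**Elliptic diffusions at a fixed step.** Hansen and Scheinkman (1995) derive moment conditions from the commutation of the generator with the transition operator. For reflected scalar diffusions, Gobet et al. (2004) prove that the minimax rate for an $s$-smooth drift is $n^{-s/(2s+5)}$. Nickl (2024) treats reversible diffusions with scalar diffusivity in higher dimensions. He obtains logarithmic rates in general and polynomial rates under a condition on eigenfunctions. These rate analyses invert the semigroup by self-adjoint spectral theory. The generator of (1) is neither elliptic nor self-adjoint.

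**Degenerate diffusions.** Estimators for (1) and related models have been developed in parametric form (Pokern et al., 2009; Ditlevsen and Samson, 2019), in basis expansions (Brückner et al., 2020), and nonparametrically (Cattiaux et al., 2014; Dexheimer and Strauch, 2022). They rely on a small step or on continuous observation. Several of them allow unobserved velocities, which we do not.

**Techniques.** We first estimate a solution of a Kolmogorov equation and then minimize a residual that is affine in the coefficients. Bonalli and Rudi (2023) and Brogat-Motte et al. (2024) use this two-stage scheme for density flows, whose time derivative they estimate from many observation times. At a single step we obtain the derivative from the Hansen–Scheinkman relation, applied to functions of position.

Our proofs also adapt several classical ideas. These are high-velocity limits in inverse scattering (Enss and Weder, 1995), averaging (Anosov, 1960), and exponentially growing solutions with independent gradients (Bal and Uhlmann, 2013). Splitting velocities according to $k\cdot v$ comes from kinetic regularity theory (Golse et al., 1988; Bouchut, 2002). Our regression step uses reverse replay (Kowshik et al., 2021), which produces predictable weights as in Deshpande et al. (2018).

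### 1.2 Paper Organization

Section 2 describes the model and the data. Section 3 constructs the estimator, and Section 4 states the guarantees. All proofs are in Appendix A.

## 2 Problem Setting

**Dynamics.** The coefficients are $\mathbb Z^d$-periodic, so we regard them as functions on $\mathbb T^d=\mathbb R^d/\mathbb Z^d$. For $\theta=(F,\Gamma,a)$, the generator of $Z_t=(X_t,V_t)$ is
$$
L_\theta=v\cdot\nabla_x+(F(x)-\Gamma(x)v)\cdot\nabla_v+\tfrac12a(x):\nabla_v^2 .
$$
We write $P_tf(x,v)=\mathbb E_{x,v}f(Z_t)$.

**Dataset.** The process starts from a fixed state, and we observe $Z_0,Z_\Delta,\dots,Z_{n\Delta}$ for a known $\Delta>0$. Positions are recorded in $\mathbb R^d$, as with unwrapped coordinates in molecular simulation.

**Learning problem.** Identification asks whether $P_\Delta$ determines $\theta$. For estimation we take $\Gamma$ and $a$ constant and use the loss
$$
\|\theta'-\theta\|^2=\|F'-F\|_{L^2(\mathbb T^d)}^2+|\Gamma'-\Gamma|^2+|a'-a|^2 .
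$$

**Example 1 (Aliasing).** Let $\mathsf J$ be the planar rotation by $\pi/2$. The stable elliptic equations $dY=(-I+2\pi m\mathsf J/\Delta)Y\,dt+dW$, $m\in\mathbb Z$, all have the same kernel at step $\Delta$. Second-order dynamics can also alias if there is no dissipation. With $F=0$, $\sigma=0$ and $\Gamma=2\pi m\mathsf J/\Delta$, the time-$\Delta$ map of (1) is the identity for every integer $m\neq0$.

## 3 Proposed Method

### 3.1 Matching Identity and Nondegeneracy

The first assumption is used for identification and the second for rates.

**Assumption 1 (Periodic medium).** The fields $F$, $\Gamma$ and $\sigma$ are periodic and of class $C^3$.

**Assumption 2 (Smoothness class).** Fix an integer $s\ge d+2$ and $R\ge1$. The parameter belongs to the set $\Theta_s$ of triples with $F$ periodic, $\Gamma$ and $a$ constant, and
$$
\|F\|_{C^s}\le R,\qquad |\Gamma|\le R,\qquad \tfrac12(\Gamma+\Gamma^\top)\succeq R^{-1}I,\qquad R^{-1}I\preceq a\preceq RI .
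$$
In this case we take $\sigma=a^{1/2}$.

For $\eta\in\mathbb R^d$, define the conditional moments
$$
u_\eta(x,v)=\mathbb E_{x,v}\big[e^{\eta\cdot(X_\Delta-x)}\big],\qquad
w_\eta(x,v)=\mathbb E_{x,v}\big[\eta\cdot(V_\Delta-v)\,e^{\eta\cdot(X_\Delta-x)}\big].
$$
Both are periodic in $x$ and determined by $P_\Delta$. We use them on $D=\mathbb T^d\times[-2,2]^d$.

**Lemma 1 (Matching identity).** *Under Assumption 1, for every polynomial $f$ of the position and every $t>0$,*
$$
L_\theta P_tf=\partial_tP_tf=P_t(v\cdot\nabla f) \tag{2}
$$
*in the sense of distributions in $(x,v)$. Under Assumption 2, for each $\eta$, the functions $u_\eta,w_\eta$ are bounded in $C^s(D)$ uniformly over $\Theta_s$, and*
$$
L_\theta u_\eta=w_\eta . \tag{3}
$$

Thus the recorded velocity supplies the exact time derivative of $P_tf$ at $t=\Delta$. Equation (3) is affine in $\theta$. The next lemma shows that finitely many values of $\eta$ give a system of full rank.

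**Lemma 2 (Nondegeneracy).** *There exist $\eta_1,\dots,\eta_J$ and $c>0$, depending only on $d,R,\Delta$, with the following property. Put $u=(u_{\eta_j})_{j\le J}$. For every $\theta\in\Theta_s$, every $x$, every probability measure $g$ on $[-2,2]^d$, every $\beta\in\mathbb R^d$ and every symmetric matrix $\alpha$,*
$$
\Big|\int\big(\beta\cdot\nabla_vu+\tfrac12\alpha:\nabla_v^2u\big)(x,v)\,g(dv)\Big|\ge c\,(|\beta|+|\alpha|).
$$

We fix these vectors and also write $w=(w_{\eta_j})_{j\le J}$.

### 3.2 Proposed Estimator

The constants $R_0$, $A$ and $\varrho$ below are chosen in the proofs and do not depend on $\theta$ or $n$.

**Regression sample.** Set $S_0=-2$ and $S_i=\min\{j\ge S_{i-1}+2:|V_{j\Delta}|\le R_0\}$. Let $\zeta_i$ be the state at time $(S_i+1)\Delta$, with its position reduced modulo $\mathbb Z^d$. For each component of $u$ or $w$, the next transition gives a response $Y_i$ whose conditional mean is that component at $\zeta_i$. We use $i\le N=\lfloor n/4\rfloor$. If $S_N+2>n$, the estimator returns $(0,I,I)$.

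**Moment estimation.** Partition $D$ into cubes with side of order $N^{-1/(2s)}$. Let $\psi$ be the vector of an $L^2(D)$-orthonormal basis of the piecewise polynomials of degree less than $s$, extended by zero. Put $p=\sup|\psi|^2\asymp N^{d/s}$. Starting from $\vartheta_{N+1}=0$, run through the data backward:
$$
\vartheta_i=\vartheta_{i+1}+\tau_i\big(Y_i-\vartheta_{i+1}\cdot\psi(\zeta_i)\big)\psi(\zeta_i),\qquad \tau_i=\frac{A}{N-i+Ap}. \tag{4}
$$
The estimate is $\vartheta_1\cdot\psi$. Doing this for every component gives $\hat u$ and $\hat w$.

**Test functions.** Set
$$
M=\big\lceil n^{1/(2s+d+5/3)}\big\rceil,\qquad \varepsilon=M^{-1/3}.
$$
For $k\in\mathbb Z^d$, let $k^\circ=k/|k|$, with any fixed unit vector for $k=0$. Fix a smooth radial probability density $g_*$ supported in the unit ball, and define
$$
g_k(v)=\varepsilon^{-1}g_*\big(v+(\varepsilon^{-1}-1)(v\cdot k^\circ)k^\circ\big).
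$$
This probability density is supported in the slab $\{|v|\le1,\ |v\cdot k^\circ|\le\varepsilon\}$.

Let $v_0=0$, and let $v_1,\dots,v_d$ be the standard basis. For each $l$, fix a smooth probability density $h_l$ supported within a small distance $\varrho$ of $v_l$.

**Matching objective.** For a candidate $\theta'$ and a test function $g$, put
$$
\hat\rho(\theta';k,g)=\int_De^{-2\pi ik\cdot x}\Big\{\hat u\,\Big[2\pi i(k\cdot v)g-F'\cdot\nabla g+\operatorname{div}(g\Gamma'v)+\tfrac12a':\nabla^2g\Big]-\hat w\,g\Big\}\,dx\,dv. \tag{5}
$$
This is the residual of (3) in weak form. With $\langle k\rangle=(1+|k|^2)^{1/2}$, define
$$
\hat{\mathcal J}(\theta')^2=\sum_{|k|\le M}\Big(|\hat\rho(\theta';k,g_k)|^2+\langle k\rangle^{-2}\sum_{l=0}^d|\hat\rho(\theta';k,h_l)|^2\Big).
$$

**Hypothesis space.** Let $R'=\sup_{\Theta_s}\|F\|_{H^s}$. The set $\mathcal H_M$ consists of the triples in which $F'$ is a real trigonometric polynomial with frequencies $|k|\le M$ and $\|F'\|_{H^s}\le R'$, and $(\Gamma',a')$ satisfies the constraints of Assumption 2. The estimator is a measurable choice of
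$$
\hat\theta\in\arg\min_{\theta'\in\mathcal H_M}\hat{\mathcal J}(\theta')^2 .
$$
This minimizes a convex quadratic function over a compact convex set of dimension $O(M^d)$.

Write $\rho$ and $\mathcal J$ for the same quantities computed from the true $u$ and $w$.

**Lemma 3 (Matching inequality).** *For all sufficiently large $M$, all $\theta\in\Theta_s$ and all $\theta'\in\mathcal H_M$,*
$$
c\,\mathcal J(\theta')\le\|\theta'-\theta\|\le C\big(\mathcal J(\theta')+M^{-s}\big).
$$

## 4 Learning Guarantees

### 4.1 Identifiability

**Theorem 4 (No aliasing).** *Let $\theta$ and $\theta'$ satisfy Assumption 1, and let $\Delta>0$. Suppose that $\bar\Gamma=\int_{\mathbb T^d}\Gamma$ has no eigenvalue in $(2\pi i/\Delta)(\mathbb Z\setminus\{0\})$. If the two transition kernels at step $\Delta$ agree, then $F=F'$, $\Gamma=\Gamma'$ and $a=a'$.*

The spectral condition holds for every $\Delta$ when $\bar\Gamma+\bar\Gamma^\top\succ0$. Example 1 shows that it cannot be removed. The theorem allows magnetic forces and spatially varying temperature, and it assumes no relation between $\Gamma$ and $a$.

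*Sketch of proof.* A particle launched at speed $r\gg1$ experiences the mean friction, so its displacement is asymptotically an invertible linear function of its initial velocity. In (2), the local friction, force and diffusion then appear at the distinct orders $1$, $r^{-1}$ and $r^{-2}$.

### 4.2 $L^2$ Learning Rates

**Theorem 5 (Upper bound).** *For every $\Delta>0$, the estimator of Section 3.2 satisfies*
$$
\sup_{\theta\in\Theta_s}\mathbb E_\theta\|\hat\theta-\theta\|^2\le C\,n^{-2s/(2s+d+5/3)} .
$$

*Sketch of proof.* The first stage estimates every linear functional of $u$ and $w$ with mean squared error $O(1/n)$ times the squared $L^2$ norm of its test function. The squared norms in (5) are $O(M^{5/3})$, and there are $O(M^d)$ frequencies. Lemma 3 gives the risk bound $M^{d+5/3}/n+M^{-2s}$.

**Remark (Origin of the exponent).** On a slab of width $\varepsilon$, transport at frequency $M$ amplifies noise by $M\varepsilon$, and velocity diffusion amplifies it by $\varepsilon^{-2}$. Only a fraction $\varepsilon$ of the data lies in the slab. The variance factor $\varepsilon^{-1}(M\varepsilon+\varepsilon^{-2})^2$ is smallest at $\varepsilon\asymp M^{-1/3}$, where it is of order $M^{5/3}$. Test functions of fixed width would give $M^2$.

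### 4.3 Minimax Lower Bound

**Theorem 6 (Lower bound).** *For every $\Delta>0$ and all sufficiently large $n$,*
$$
\inf_{\tilde F}\ \sup_{\theta\in\Theta_s}\mathbb E_\theta\|\tilde F-F\|_{L^2}^2\ge c\,n^{-2s/(2s+d+5/3)},
$$
*where the infimum is over all estimators. The bound holds even if $\Gamma=a=I$ are known and $F$ is known to be a gradient.*

**Remark (Comparison with equilibrium samples).** If $\Gamma=a=I$ and $F=-\nabla U$, the equilibrium density is proportional to $e^{-2U(x)-|v|^2}$. Learning $F$ from independent equilibrium samples amounts to differentiating an $(s+1)$-smooth density, for which the classical rate is $n^{-s/(2s+d+2)}$. The dependence between consecutive observations improves this exponent at every fixed step.

### 4.4 Guarantees between Observation Times

**Corollary 7 (Path error).** *Fix $T>0$ and an initial law with bounded density supported in $D$. Let $Z$ and $\hat Z$ solve (1) with parameters $\theta\in\Theta_s$ and $\hat\theta$. Suppose they share an initial state with this law and a Brownian motion, both independent of the data. Then*
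$$
\mathbb E\sup_{t\le T}|\hat Z_t-Z_t|^2\le C_T\,n^{-2s/(2s+d+5/3)} .
$$

## 5 Conclusion

Dissipative Langevin dynamics in a periodic medium are determined by their transitions at any single step. With constant friction and diffusion, a smooth force can be learned from one trajectory at the minimax rate $n^{-s/(2s+d+5/3)}$ by a convex procedure.

The results have limits. Velocities must be observed. The rate requires $s\ge d+2$ and a known smoothness class. Its constants come partly from compactness, so we do not quantify their dependence on $d$ or $\Delta$. Position-dependent friction and diffusion are covered by the identification theorem, but their optimal rates remain open, as does learning from positions alone.

## Appendix A. Proofs

### A.1 Notation

The symbol $|\cdot|$ denotes Euclidean and operator norms. The Fourier coefficients of $f$ on $\mathbb T^d$ are $f[k]$, and $\|f\|_{H^r}^2=\sum_k\langle k\rangle^{2r}|f[k]|^2$. Under Assumption 2, constants $c,C$ depend only on $d,s,R,\Delta$, the initial state and the fixed test functions, unless stated otherwise.

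Under Assumption 2, let $(X^0,V^0)$ be the centered Gaussian solution of (1) with $F=0$, zero initial state and the same Brownian motion. Since $|e^{-t\Gamma}|\le e^{-t/R}$, variation of constants gives, for a start at $(x,v)$,
$$
\sup_{t\ge0}|V_t-V_t^0|+\sup_{t\le\Delta}|X_t-x-X_t^0|\le C(1+|v|). \tag{6}
$$

### A.2 Organization of the Proofs

1. Sections A.3 and A.4 prove the matching identity and identification.
2. Sections A.5 and A.6 prove nondegeneracy and the matching inequality.
3. Sections A.7 and A.8 analyze the regression step and prove the upper bounds.
4. Sections A.9 and A.10 bound the information in one transition and prove the lower bound.

### A.3 Proof of Lemma 1

The second equality in (2) follows from $\frac d{dt}f(X_t)=V_t\cdot\nabla f(X_t)$.

For the first, multiply the term $\Gamma(x)v$ by a smooth cutoff equal to one on $|v|\le K$. The resulting coefficients have bounded derivatives, so the classical backward equation holds for polynomial $f$ (Friedman, 1975, Chapter 5). Their linear growth constants do not depend on $K$. Hence $\mathbb E\sup_{\tau\le t}|V_\tau|^q\le C_{q,t}(1+|v|^q)$ for all $q\ge2$, uniformly in $K$.

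The truncated and original solutions agree until $|V|$ reaches $K$. As $K\to\infty$, the truncated versions of $P_tf$ and $P_t(v\cdot\nabla f)$ therefore converge pointwise and locally boundedly. The equation passes to the limit in distributions.

Under Assumption 2 the noise is additive, and the drift has bounded derivatives of orders $1,\dots,s$. By Gronwall's inequality, the derivatives of $Z_\Delta$ of these orders with respect to $(x,v)$ have deterministic bounds. Together with (6), this justifies differentiating under the expectation and gives the $C^s$ bounds.

For $f=e^{\eta\cdot x}$, the same argument shows that $P_\Delta f=e^{\eta\cdot x}u_\eta$ and its first two derivatives grow at most exponentially. Itô's formula and the semigroup property then give (2) pointwise. Dividing by $e^{\eta\cdot x}$ and subtracting $(\eta\cdot v)u_\eta$ yields (3). ∎

### A.4 Proof of Theorem 4

Put $\bar\Phi_t=\int_0^te^{-\tau\bar\Gamma}d\tau$. The spectral condition says exactly that $\bar\Phi_\Delta$ is invertible. For a polynomial $h$ and $r\ge1$, define
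$$
U_r(t,x,y,\omega)=\mathbb E_{x,r\omega}\,h\big(y+(X_t-x)/r\big).
$$
This function is periodic in $x$. By the moment bounds of Section A.3, both $U_r$ and
$$
\partial_tU_r=\mathbb E_{x,r\omega}\big[r^{-1}V_t\cdot\nabla h\big(y+(X_t-x)/r\big)\big] \tag{7}
$$
are bounded on compact sets, uniformly in $r$. Since $r\omega\cdot\nabla_x+\omega\cdot\nabla_y$ annihilates $y-x/r$, Lemma 1 gives, for each $t>0$,
$$
\partial_tU_r=r\omega\cdot\nabla_xU_r+\omega\cdot\nabla_yU_r+\Big(\frac Fr-\Gamma\omega\Big)\cdot\nabla_\omega U_r+\frac1{2r^2}a:\nabla_\omega^2U_r . \tag{8}
$$

**1. High-velocity limit.** The family $U_r$ is locally bounded and uniformly Lipschitz in $t$. Along some sequence $r\to\infty$, it therefore converges weak-$*$ on compact sets, for every $t\in[0,\Delta]$, to a limit $U(t)$ that is weakly continuous in $t$.

Dividing (8) by $r$ gives $\omega\cdot\nabla_xU=0$. Thus $(k\cdot\omega)U[k]=0$ for every $k$. For $k\ne0$ the hyperplane $k\cdot\omega=0$ is a null set, so $U$ does not depend on $x$.

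Now test (8) against functions independent of $x$, which removes the first term on the right. In the limit,
$$
\partial_tU=\omega\cdot\nabla_yU-\bar\Gamma\omega\cdot\nabla_\omega U,\qquad U(0)=h(y).
$$
This is a transport equation with a linear vector field. Changing variables along its flow shows that its only locally bounded weak solution is $U=h(y+\bar\Phi_t\omega)$.

**2. Comparison of the models.** By definition and by (7), the kernel at step $\Delta$ determines $U_r(\Delta)$ and $\partial_tU_r(\Delta)$. Subtracting the two versions of (8) at $t=\Delta$ gives
$$
\Big(\frac{F'-F}r-(\Gamma'-\Gamma)\omega\Big)\cdot\nabla_\omega U_r+\frac{a'-a}{2r^2}:\nabla_\omega^2U_r=0
$$
in distributions.

Let $r\to\infty$ with $h$ linear. We obtain $\bar\Phi_\Delta(\Gamma'-\Gamma)(x)\omega=0$, so $\Gamma'=\Gamma$. Next multiply the equation by $r$ before taking the limit. This gives $\bar\Phi_\Delta(F'-F)=0$, so $F'=F$. Finally multiply by $r^2$ and take $h$ quadratic. This gives $\bar\Phi_\Delta(a'-a)\bar\Phi_\Delta^\top=0$, so $a'=a$. ∎

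### A.5 Proof of Lemma 2

Let $\bar\Theta$ be the closure of the class defined as in Assumption 2 with $s=3$, using the $C^2$ topology on $F$. It is compact and contains $\Theta_s$. Fix $\theta\in\bar\Theta$ and put $\Phi_t=\int_0^te^{-\tau\Gamma}d\tau$. The matrix $\Phi_\Delta$ is invertible because the eigenvalues of $\Gamma$ have positive real part.

Choose $e\in\mathbb R^d$ such that $b=\Phi_\Delta^\top e$ satisfies $k\cdot ab\ne0$ for all $k\in\mathbb Z^d\setminus\{0\}$. Such vectors $b$ are dense in $\mathbb R^d$. We claim that, uniformly on $D$ as $r\to\infty$,
$$
\frac{\nabla_vu_{re}}{r\,u_{re}}\to b,\qquad \frac{\nabla_v^2u_{re}}{r^2u_{re}}\to bb^\top . \tag{9}
$$
Constants in the proof of (9) may depend on $e$ and $\theta$.

**1. Tilted paths.** Let $\mathbb Q_r$ and $\mathbb Q_r^0$ be the probability measures with densities proportional to $e^{re\cdot(X_\Delta-x)}$ and $e^{re\cdot X^0_\Delta}$. By (6), $d\mathbb Q_r/d\mathbb Q_r^0\le e^{Cr}$. Under $\mathbb Q_r^0$, the Gaussian process $V^0$ keeps its covariance and has mean $r\lambda(t)$, where
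$$
\lambda(t)=\operatorname{Cov}(V_t^0,e\cdot X_\Delta^0)=\int_0^te^{-(t-\tau)\Gamma}a\,\Phi_{\Delta-\tau}^\top e\,d\tau .
$$
Define $E_r=\{\sup_{t\le\Delta}|V_t-r\lambda(t)|\le r^{3/4}\}$. The Gaussian tail bound for suprema and (6) give
$$
\mathbb Q_r(E_r^c)\le Ce^{Cr-cr^{3/2}}\to0 .
$$

**2. Averaging on $E_r$.** Fix $k\neq0$. The analytic function $k\cdot\lambda$ has derivative $k\cdot ab\neq0$ at zero, so it has finitely many zeros in $[0,\Delta]$. Outside any fixed neighborhood of these zeros, on $E_r$,
$$
e^{2\pi ik\cdot X_t}=\frac1{2\pi ir\,k\cdot\lambda(t)}\frac d{dt}e^{2\pi ik\cdot X_t}+O(r^{-1/4}).
$$
Integrate by parts, let $r\to\infty$, and then shrink the neighborhood. It follows that $\sup_t|\int_0^te^{2\pi ik\cdot X_\tau}d\tau|\to0$, uniformly on $E_r$ and over starting points in $D$.

The Jacobian $\nabla F$ is continuous and has mean zero. It is thus a uniform limit of trigonometric polynomials without constant term, and
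$$
\sup_{t\le\Delta}\Big|\int_0^t\nabla F(X_\tau)\,d\tau\Big|\to0\quad\text{uniformly on }E_r. \tag{10}
$$

**3. Sensitivity to the initial velocity.** The matrix $K_t=\partial X_t/\partial v$ satisfies
$$
K_\Delta=\Phi_\Delta+\int_0^\Delta\Phi_{\Delta-t}\nabla F(X_t)K_t\,dt .
$$
The quantities $K_t$, $\dot K_t$ and $\partial_v^2X_\Delta$ have deterministic bounds. Integration by parts and (10) give $K_\Delta\to\Phi_\Delta$ uniformly on $E_r$. The two ratios in (9) are
$$
\mathbb E_{\mathbb Q_r}[K_\Delta^\top e]\qquad\text{and}\qquad \mathbb E_{\mathbb Q_r}[K_\Delta^\top ee^\top K_\Delta]+O(1/r).
$$
This proves (9).

**Conclusion.** Fix $(\theta,x,g)$, and suppose that $\int(\beta\cdot\nabla_vu_\eta+\frac12\alpha:\nabla_v^2u_\eta)\,dg=0$ for all $\eta$. Take $\eta=re$ and divide by $r^2\int u_{re}\,dg>0$. By (9), $b^\top\alpha b=0$ for a dense set of $b$, so $\alpha=0$. Dividing by $r\int u_{re}\,dg$ instead then gives $\beta=0$.

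The pairs $(\beta,\alpha)$ form a finite-dimensional space, so finitely many $\eta$ already give an injective linear map. This map is continuous in $(\theta,x,g)$ for the weak topology on $g$, by pathwise continuous dependence and dominated convergence. The set of all such triples is compact, and injectivity is an open condition. A finite cover gives a single list $\eta_1,\dots,\eta_J$, and the smallest singular value has a positive minimum. ∎

### A.6 Proof of Lemma 3

Write $\theta'-\theta=(f,G,\alpha)$. Integration by parts and (3) give
$$
\rho(\theta';k,g)=\int_De^{-2\pi ik\cdot x}g(v)\,\mathcal R(x,v)\,dx\,dv,\qquad
\mathcal R=(f-Gv)\cdot\nabla_vu+\tfrac12\alpha:\nabla_v^2u .
$$

**1. Control in a weak norm.** Lemma 2, applied to point masses, gives
$$
\sum_{l=0}^d|\mathcal R(x,v_l)|\ge c\,(|f(x)|+|G|+|\alpha|).
$$
Since $u$ is bounded in $C^3$, the same bound holds for the averages $\int h_l\mathcal R\,dv$ when $\varrho$ is small enough.

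The matrix mapping $(f(x),G,\alpha)$ to these averages is bounded in $C^1(\mathbb T^d)$ and has singular values bounded below. Its Moore–Penrose left inverse is therefore bounded in $C^1$. Multiplication by a $C^1$ function is bounded on $H^1$, and by duality on $H^{-1}$. Separating the frequencies $|k|\le M$ from the others, we obtain
$$
\|f\|_{H^{-1}}+|G|+|\alpha|\le C\mathcal J(\theta')+CM^{-1}\|\theta'-\theta\|. \tag{11}
$$

**2. The slab operator.** Define the $J\times d$ matrix $B(x,k)=\int g_k(v)\nabla_vu(x,v)\,dv$. By Lemma 2, $B^\top B\succeq cI$. Put $E=(B^\top B)^{-1}B^\top$. Both matrices are bounded in $C^{d+1}$ as functions of $x$, uniformly in $k$ and $\varepsilon$. Their Fourier coefficients in $x$ thus satisfy
$$
|B_l(k)|+|E_l(k)|\le C\langle l\rangle^{-d-1}. \tag{12}
$$

The density $g_{k'}$ is the image of $g_k$ under an orthogonal map at distance $|k^\circ-k'^\circ|$ from the identity. Since $\nabla_vu$ is Lipschitz in $v$, for $k\ne0$ we also have
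$$
|B_l(k)-B_l(k-m)|\le C\min\{\langle l\rangle^{-d-1},\,|m|/|k|\}. \tag{13}
$$

Set $(Tf)(k)=\sum_lB_l(k)f[k-l]$. By (12), $T$ is bounded from $L^2$ to $\ell^2$. As $\nabla_v^2u$ is bounded in $C^d$,
$$
\rho(\theta';k,g_k)=(Tf)(k)+O\big((|G|+|\alpha|)\langle k\rangle^{-d}\big). \tag{14}
$$
Together with Parseval's identity for the $h_l$ terms, this proves $\mathcal J(\theta')\le C\|\theta'-\theta\|$.

**3. Inversion.** Since $E(x,k)B(x,k)=I$ for each $k$,
$$
f[k]=\sum_mE_m(k)(Tf)(k-m)+\sum_{m,l}E_m(k)\big(B_l(k)-B_l(k-m)\big)f[k-m-l].
$$
By (12), (13) and Minkowski's inequality, the $\ell^2$ norm of the double sum over $|k|\ge K$ is at most
$$
C\|f\|_{L^2}\sum_{m,l}\langle m\rangle^{-d-1}\min\{\langle l\rangle^{-d-1},|m|/K\}.
$$
By dominated convergence, this is at most $\frac12\|f\|_{L^2}$ for some $K$ independent of $M$. The frequencies $|k|<K$ are controlled by $\|f\|_{H^{-1}}$. Hence
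$$
\|f\|_{L^2}\le C\|Tf\|_{\ell^2}+C\|f\|_{H^{-1}}. \tag{15}
$$

**Conclusion.** For $|k|>M$, split the sum defining $(Tf)(k)$ at $|l|=M/2$. The bound $\|f\|_{H^s}\le2R'$ and (12) show that this part of $Tf$ has norm at most $CM^{-s}+CM^{-1}\|f\|_{L^2}$. Combining this with (11), (14) and (15) gives
$$
\|\theta'-\theta\|\le C\mathcal J(\theta')+CM^{-s}+CM^{-1}\|\theta'-\theta\|.
$$
For large $M$ the last term is absorbed by the left side. ∎

### A.7 Regression along the Trajectory

For the analysis, continue the trajectory beyond time $n\Delta$, so that (4) is always defined.

**Lemma 8 (Linear functionals).** *For suitable $R_0$ and $A$, we have $\mathbb P(S_N+2>n)\le C/n$. Moreover, for every deterministic $\varphi\in L^2(D)$,*
$$
\mathbb E\Big|\int_D\varphi\,(\hat u-u)\Big|^2+\mathbb E\Big|\int_D\varphi\,(\hat w-w)\Big|^2\le\frac Cn\|\varphi\|_{L^2}^2 .
$$

*Proof.* **1. Number of samples.** The Gaussian sequence $V^0_{j\Delta}$ has geometrically decaying covariances. Thus $\sum_{j\le n}|V_{j\Delta}^0|^2$ has mean and variance $O(n)$. By Chebyshev's inequality and (6), $\sum_{j\le n}|V_{j\Delta}|^2\le C_1n$ with probability at least $1-C/n$.

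Take $R_0^2=4C_1$. On this event, for $n\ge4$, at least $n/2$ indices $j\le n-2$ satisfy $|V_{j\Delta}|\le R_0$. The rule defining $S_i$ selects at least half of them. This proves the first claim, and also shows that every $S_i$ is almost surely finite.

**2. Design density.** We use Theorem 1.1 of Delarue and Menozzi (2010). For (1) with globally Lipschitz drift and constant nondegenerate $a$, it states that the transition density satisfies
$$
C^{-1}e^{-C|z'-\phi_\Delta(z)|^2}\le p_\Delta(z,z')\le Ce^{-|z'-\phi_\Delta(z)|^2/C}.
$$
Here $\phi$ is the noise-free flow, and $C$ depends only on $d$, $\Delta$ and the Lipschitz and ellipticity bounds.

Let $\mathcal G_{i-1}$ be the history up to time $S_i\Delta$. It contains all earlier pairs $(\zeta_l,Y_l)$. By the strong Markov property, the conditional density of $\zeta_i$ given $\mathcal G_{i-1}$ lies between two constants $c_0>0$ and $C_0$ on $D$. By (6), the responses have bounded conditional second moments on $\{\zeta_i\in D\}$. Set $A=(d+2)/c_0$.

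**3. Predictable weights.** It suffices to treat real $\varphi$ and one scalar component, which we call $u$. Taylor approximation gives $\vartheta_*$ with $|\vartheta_*|\le C$ and $\sup_D|u-\vartheta_*\cdot\psi|\le CN^{-1/2}$. Write $\psi_i=\psi(\zeta_i)$, and define
$$
q_1=\int_D\varphi\psi,\qquad q_{i+1}=(I-\tau_i\psi_i\psi_i^\top)q_i,\qquad \gamma_i=\tau_i\,q_i\cdot\psi_i .
$$
Then $|q_1|\le\|\varphi\|_{L^2}$, and $q_i$ is $\mathcal G_{i-1}$-measurable. Telescoping (4) gives
$$
q_1\cdot(\vartheta_1-\vartheta_*)=-q_{N+1}\cdot\vartheta_*+\sum_i\gamma_i\big(Y_i-u(\zeta_i)\big)+\sum_i\gamma_i\big(u(\zeta_i)-\vartheta_*\cdot\psi_i\big). \tag{16}
$$

Since $\tau_i|\psi_i|^2\le1$, we have $|q_{i+1}|^2\le|q_i|^2-\tau_i(q_i\cdot\psi_i)^2$. The lower density bound then gives $\mathbb E|q_{i+1}|^2\le e^{-c_0\tau_i}\mathbb E|q_i|^2$. With $n_i=N-i+Ap$, iteration yields
$$
\mathbb E|q_i|^2\le\Big(\frac{n_i+1}{N}\Big)^{d+2}\|\varphi\|_{L^2}^2 .
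$$
As $p/N\le CN^{-2/(d+2)}$, the first term of (16) has second moment at most $CN^{-2}\|\varphi\|^2_{L^2}$.

The upper density bound gives $\mathbb E\gamma_i^2\le C_0\tau_i^2\,\mathbb E|q_i|^2\le CN^{-2}\|\varphi\|_{L^2}^2$. The first sum in (16) is a martingale, so its second moment is at most $C\|\varphi\|_{L^2}^2/N$. The second sum is at most $CN^{-1/2}\sum_i|\gamma_i|$ in absolute value, so it obeys the same bound. Adding the approximation error $\int_D\varphi(\vartheta_*\cdot\psi-u)$ completes the proof. ∎

### A.8 Proofs of Theorem 5 and Corollary 7

**Theorem 5.** The loss is bounded, so we may assume that $n$ is large. The event $S_N+2>n$ contributes $O(1/n)$.

For $|k|\le M$, scaling gives the following bounds in $L^2(dv)$:
$$
\|(k\cdot v)g_k\|\le CM\varepsilon^{1/2}=CM^{5/6},\qquad \|g_k\|+\|\nabla g_k\|+\|\nabla^2g_k\|\le C\varepsilon^{-5/2}=CM^{5/6}.
$$
Apply Lemma 8 to each term of (5), taking the bounded entries of $\Gamma'$ and $a'$ outside the integrals. For the term containing $F'$, Fourier expansion and Cauchy–Schwarz bound its squared error, uniformly over $\mathcal H_M$, by
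$$
C\sum_l\langle l\rangle^{-2s}\Big|\int_De^{-2\pi i(k-l)\cdot x}(\hat u-u)\otimes\nabla g_k\Big|^2 .
$$
Since $2s>d$, we conclude that
$$
\mathbb E\sup_{\mathcal H_M}|(\hat\rho-\rho)(\cdot\,;k,g_k)|^2\le CM^{5/3}/n .
$$
For $h_l$ the corresponding bound is $C\langle k\rangle^2/n$. Therefore $\Xi=\sup_{\mathcal H_M}|\hat{\mathcal J}-\mathcal J|$ satisfies $\mathbb E\,\Xi^2\le CM^{d+5/3}/n$.

Let $\theta_M\in\mathcal H_M$ be $\theta$ with the Fourier series of $F$ truncated at $M$. By optimality of $\hat\theta$ and the first inequality of Lemma 3,
$$
\mathcal J(\hat\theta)\le\mathcal J(\theta_M)+2\Xi\le CM^{-s}+2\Xi .
$$
The second inequality gives $\mathbb E\|\hat\theta-\theta\|^2\le C(M^{-2s}+M^{d+5/3}/n)$. The choice of $M$ proves the theorem. ∎

**Corollary 7.** Given the Brownian path, the true flow is a diffeomorphism of $\mathbb T^d\times\mathbb R^d$ with Jacobian $e^{-t\operatorname{tr}\Gamma}$. By (6), $V_t$ lies in a ball of fixed radius around $V_t^0$. Hence $X_t$ modulo $\mathbb Z^d$ has density at most $C_T$ for $t\le T$. Conditionally on the data, it follows that
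$$
\mathbb E|(\hat F-F)(X_t)|^2\le C_T\|\hat F-F\|_{L^2}^2 .
$$

The fields $\hat F$ are uniformly Lipschitz because $s>d/2+1$. Also, $|\hat a^{1/2}-a^{1/2}|\le C|\hat a-a|$ and $\mathbb E|V_t|^2\le C$. Subtracting the two equations and applying the inequalities of Doob and Gronwall bounds the conditional path error by $C_T\|\hat\theta-\theta\|^2$. Theorem 5 concludes the proof. ∎

### A.9 Information in One Transition

Take $\Gamma=a=I$. Let $P^F$ be the kernel at step $\Delta$ under force $F$. Expectations in this section refer to the Gaussian dynamics with zero force. For a smooth periodic $F$ with mean zero, define
$$
\ell=\mathbb E_{x,v}\Big[\int_0^\Delta F(X_t)\cdot dW_t\ \Big|\ Z_\Delta\Big],\qquad \mathcal I(x,v)=\mathbb E_{x,v}\,\ell^2 .
$$

**Lemma 9 (Information bound).** *For every $(x,v)$,*
$$
P^0\mathcal I(x,v)\le C(1+|v|^2)\sum_{k\ne0}|k|^{-5/3}|F[k]|^2 .
$$

*Proof.* **1. Gaussian bridge.** Let $\Sigma=\operatorname{Cov}(Z_\Delta)$, and define the standard Gaussian vector
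$$
G=\Sigma^{-1/2}(Z_\Delta-\mathbb EZ_\Delta)=\int_0^\Delta\kappa(t)\,dW_t,\qquad
\kappa(t)=\Sigma^{-1/2}\begin{pmatrix}(1-e^{-(\Delta-t)})I\\ e^{-(\Delta-t)}I\end{pmatrix}.
$$
Put $H(t)=\operatorname{Cov}(X_t,G)$. Given $G$, the position $X_t$ is Gaussian with mean $m_t=x+(1-e^{-t})v+H(t)G$ and covariance $S(t)I$. The scalar function $S$ is analytic on $[0,\Delta]$ and positive in the interior.

With $\tau=\min(t,\Delta-t)$, we claim that
$$
S(t)\ge c\tau^3,\qquad |S'(t)|+|H(t)\kappa(t)|\le C\tau^2,\qquad |m_t-m_t^*|\le C\tau^2(|v|+|G|), \tag{17}
$$
where $m_t^*=x+tv$ for $t\le\Delta/2$, and $m_t^*=X_\Delta-\tau V_\Delta$ otherwise.

Near $t=0$, these bounds follow from $\operatorname{Cov}(X_t)=(t^3/3+O(t^4))I$ and $H(t)=O(t^2)$. Near $t=\Delta$, use the identity
$$
X_t=X_\Delta-(e^\tau-1)V_\Delta+\int_t^\Delta(e^{t'-t}-1)\,dW_{t'} .
$$
The integral has covariance $(\tau^3/3+O(\tau^4))I$, and its covariance with $G$ is $O(\tau^2)$. This gives the bounds on $S$, $S'$ and $m_t$. The first two terms contribute $\big((1-e^{-\tau})-(e^\tau-1)e^{-\tau}\big)I=0$ to $H(t)\kappa(t)$, which gives the remaining bound.

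**2. A formula for $\ell$.** For a smooth compactly supported $\varphi$, Gaussian integration by parts on path space gives
$$
\mathbb E\Big[\varphi(G)\int_0^\Delta F(X_t)\cdot dW_t\Big]=\mathbb E\big[\nabla\varphi(G)\cdot\Psi(G)\big],\qquad \Psi(G)=\int_0^\Delta\kappa(t)\,\mathbb E[F(X_t)\mid G]\,dt .
$$
Hence $\ell=G\cdot\Psi-\operatorname{div}\Psi=\sum_{k\neq0}\ell_k$, where, with $\xi=2\pi k$,
$$
\ell_k=\int_0^\Delta\big(G^\top\kappa(t)-i\xi^\top H(t)\kappa(t)\big)F[k]\ e^{i\xi\cdot m_t-|\xi|^2S(t)/2}\,dt .
$$

**3. Bound for one frequency.** We have $\int_0^\infty|k|\tau^2e^{-c|k|^2\tau^3}d\tau\le C/|k|$. By (17), dropping the term containing $H\kappa$ and replacing $m_t$ by $m_t^*$ therefore changes $\ell_k$ by at most
$$
C|F[k]|\,(1+|G|)(1+|v|+|G|)/|k| .
$$

On each half of $[0,\Delta]$, the remaining phase is linear, with slope $\xi\cdot v$ or $\xi\cdot V_\Delta$. By (17), the amplitude $\kappa(t)e^{-|\xi|^2S(t)/2}$ has $L^1$ norm at most $C|k|^{-2/3}$, and its supremum and total variation are at most $C$. Put
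$$
\chi_k(v)=\min\{|k|^{-2/3},|k\cdot v|^{-1}\}.
$$
Bounding each half either directly or by one integration by parts, we get
$$
|\ell_k|\le C|F[k]|\,(1+|G|)\Big(\chi_k(v)+\chi_k(V_\Delta)+\frac{1+|v|+|G|}{|k|}\Big).
$$

**4. Averaging.** A direct calculation gives
$$
\int_{\mathbb R}\min\{|k|^{-4/3},(|k|t)^{-2}\}\,dt=4|k|^{-5/3}. \tag{18}
$$
The variable $k^\circ\cdot V_\Delta$ is a constant plus a fixed positive multiple of a unit projection of $G$. Its density is bounded uniformly in $v$ and $k$, even after weighting by $(1+|G|)^2$. Thus $\mathbb E[(1+|G|)^2\chi_k(V_\Delta)^2]\le C|k|^{-5/3}$.

For fixed $(v,G)$, the function $\ell_k$ depends on $x$ only through the factor $e^{2\pi ik\cdot x}$. Parseval's identity therefore gives
$$
\int_{\mathbb T^d}\mathcal I(x,v)\,dx\le C\sum_{k\ne0}|F[k]|^2\big(\chi_k(v)^2+(1+|v|^2)|k|^{-5/3}\big).
$$
Under $P^0((x,v),\cdot)$, the velocity is Gaussian with mean $e^{-\Delta}v$ and fixed nondegenerate covariance. Given that velocity, the position modulo $\mathbb Z^d$ has uniformly bounded density. Integrating the last display and using (18) again proves the lemma. ∎

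### A.10 Proof of Theorem 6

**1. Divergence between trajectories.** Let $F$ be as in Section A.9, with $\delta=\|F\|_\infty\le1$. The Girsanov density $\mathcal E_t$ with respect to zero force satisfies
$$
\mathcal E_\Delta-1-\int_0^\Delta F(X_t)\cdot dW_t=\int_0^\Delta(\mathcal E_t-1)F(X_t)\cdot dW_t,\qquad \mathbb E(\mathcal E_t-1)^2\le C\delta^2 .
$$
Conditioning on $Z_\Delta$ and using Itô's isometry, we obtain
$$
\mathrm{KL}\big(P^F(z,\cdot)\,\|\,P^0(z,\cdot)\big)\le\chi^2\big(P^F(z,\cdot)\,\|\,P^0(z,\cdot)\big)\le2\mathcal I(z)+C\delta^4 .
$$

We also have $\mathcal I\le\Delta\delta^2$, and the two kernels are within $C\delta$ in total variation. Hence $P^F\mathcal I\le P^0\mathcal I+C\delta^3$. By (6), the second moment of the velocity under $F$ is bounded uniformly in time.

Let $\mathbb P_F^n$ be the law of the dataset. The chain rule and Lemma 9 give
$$
\mathrm{KL}(\mathbb P_F^n\,\|\,\mathbb P_0^n)\le C\delta^2+Cn\Big(\sum_{k\ne0}|k|^{-5/3}|F[k]|^2+\delta^3\Big). \tag{19}
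$$

**2. Hypotheses.** Fix a nonzero $\varphi\in C_c^\infty((0,1)^d)$ and a small $c_1>0$, and take $M$ as in Section 3.2. For $\iota\in\{0,1\}^{M^d}$, define periodically
$$
U_\iota(x)=c_1M^{-s-1}\sum_{j\in\{0,\dots,M-1\}^d}\iota_j\,\varphi(Mx-j),\qquad F_\iota=-\nabla U_\iota .
$$
For small $c_1$, we have $(F_\iota,I,I)\in\Theta_s$ and $\delta\le Cc_1M^{-s}\le1$. Hölder's inequality gives
$$
\sum_{k\ne0}|k|^{-5/3}|F_\iota[k]|^2\le C\|F_\iota\|_{L^2}^{1/3}\|U_\iota\|_{L^2}^{5/3}\le Cc_1^2M^{-2s-5/3}.
$$
Since $s\ge3$ and $n\le M^{2s+d+5/3}$, the right side of (19) is at most $Cc_1^2M^d$.

**Conclusion.** For large $M$, the Varshamov–Gilbert lemma provides at least $2^{M^d/8}$ vectors $\iota$ with pairwise Hamming distance at least $M^d/8$. The corresponding forces are separated by $c\,c_1M^{-s}$ in $L^2$.

Choose $c_1$ so small that every divergence in (19) is at most $1/16$ of the logarithm of the number of hypotheses. Fano's inequality (Tsybakov, 2009, Chapter 2) shows that any test among these hypotheses errs with probability bounded below. The minimax squared risk is therefore at least $cM^{-2s}$, which is the stated bound. ∎

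## References

- D. V. Anosov. Averaging in systems of ordinary differential equations with rapidly oscillating solutions. *Izv. Akad. Nauk SSSR Ser. Mat.*, 24, 1960.
- G. Bal and G. Uhlmann. Reconstruction of coefficients in scalar second-order elliptic equations from knowledge of their solutions. *Comm. Pure Appl. Math.*, 66, 2013.
- R. Bonalli and A. Rudi. Non-parametric learning of stochastic differential equations with non-asymptotic fast rates of convergence. arXiv:2305.15557, 2023.
- F. Bouchut. Hypoelliptic regularity in kinetic equations. *J. Math. Pures Appl.*, 81, 2002.
- L. Brogat-Motte, R. Bonalli, and A. Rudi. Learning controlled stochastic differential equations. arXiv:2411.01982, 2024.
- D. B. Brückner, P. Ronceray, and C. P. Broedersz. Inferring the dynamics of underdamped stochastic systems. *Phys. Rev. Lett.*, 125, 2020.
- P. Cattiaux, J. R. León, and C. Prieur. Estimation for stochastic damping Hamiltonian systems under partial observation. II. Drift term. *ALEA*, 11, 2014.
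- F. Delarue and S. Menozzi. Density estimates for a random noise propagating through a chain of differential equations. *J. Funct. Anal.*, 259, 2010.
- Y. Deshpande, L. Mackey, V. Syrgkanis, and M. Taddy. Accurate inference for adaptive linear models. *ICML*, 2018.
- N. Dexheimer and C. Strauch. Estimating the characteristics of stochastic damping Hamiltonian systems from continuous observations. *Stochastic Process. Appl.*, 153, 2022.
- S. Ditlevsen and A. Samson. Hypoelliptic diffusions: filtering and inference from complete and partial observations. *J. R. Stat. Soc. B*, 81, 2019.
- V. Enss and R. Weder. The geometrical approach to multidimensional inverse scattering. *J. Math. Phys.*, 36, 1995.
- A. Friedman. *Stochastic Differential Equations and Applications*, Vol. 1. Academic Press, 1975.
- E. Gobet, M. Hoffmann, and M. Reiß. Nonparametric estimation of scalar diffusions based on low frequency data. *Ann. Statist.*, 32, 2004.
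- F. Golse, P.-L. Lions, B. Perthame, and R. Sentis. Regularity of the moments of the solution of a transport equation. *J. Funct. Anal.*, 76, 1988.
- L. P. Hansen and T. J. Sargent. The dimensionality of the aliasing problem in models with rational spectral densities. *Econometrica*, 51, 1983.
- L. P. Hansen and J. A. Scheinkman. Back to the future: generating moment implications for continuous-time Markov processes. *Econometrica*, 63, 1995.
- S. Kowshik, D. Nagaraj, P. Jain, and P. Netrapalli. Streaming linear system identification with reverse experience replay. *NeurIPS*, 2021.
- R. Nickl. Consistent inference for diffusions from low frequency measurements. *Ann. Statist.*, 52, 2024.
- P. C. B. Phillips. The problem of identification in finite parameter continuous time models. *J. Econometrics*, 1, 1973.
- Y. Pokern, A. M. Stuart, and P. Wiberg. Parameter estimation for partially observed hypoelliptic diffusions. *J. R. Stat. Soc. B*, 71, 2009.
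- A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.
- C. Yao, Y. P. Zhang, L. Yang, and Y. Zhu. A model-free continuous-time RL algorithm from discrete-time off-policy data with end-to-end guarantees. arXiv:2610.28915, 2026.
- Z. Zeng, Z. Yue, A. Mauroy, J. Gonçalves, and Y. Yuan. A sampling theorem for exact identification of continuous-time nonlinear dynamical systems. arXiv:2204.14021, 2022.
- Y. Zhu, Y. P. Zhang, and H. Zhang. Optimal-PhiBE: a PDE-based model-free framework for continuous-time reinforcement learning. arXiv:2506.05208, 2025.
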